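# SPARSE RESTORATION FROM HADAMARD MEASUREMENTS IN HEAVY-TAILED NOISE: LIMITS OF ADMISSIBLE PROGRAMS AND A STATISTICAL QUERY BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-convex fidelity terms are a standard defence against impulsive noise. We study their limits when a $k$-sparse signal of length $n$ is observed through $m$ random Hadamard measurements with Cauchy noise. Take $m=k^\theta$ with $1<\theta<2$, and $n\ge k^8$ polynomial in $k$, and omit logarithmic factors. We show that error $\sqrt{k/m}$ is attainable for every such signal when running time is unrestricted. However, every statistical query algorithm that makes polynomially many queries, at the accuracy of $m$ samples, has worst-case error at least $k^{3/2}/m$. A polynomial-time algorithm attains this second rate. These results extend, with different exponents, to symmetric noise with any power-law tail index in $(0,2)$. We also show that constrained programs with a monotone separable regularizer and a fixed smooth admissible fidelity miss the rate $\sqrt{k/m}$ at their global minimizers whenever the true signal is feasible. For the Cauchy fidelity, their worst-case error is at least $k^{-1/2}\exp(ck^2/m)$.

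## 1 INTRODUCTION

A signal $x\in\mathbb R^n$ is often restored from measurements $y=Ax+\eta$ by solving

$$\underset{z\in\mathbb R^n}{\text{minimize}}\quad g(z)\qquad\text{subject to}\qquad f(Az-y)\le\epsilon .\tag{1}$$

The regularizer $g$ promotes sparsity, and the fidelity $f$ accounts for the noise $\eta$. Pinilla & Thiyagalingam (2024) propose a family of possibly non-convex *admissible* functions for both roles. Their Theorem 7 gives an error bound under the restricted isometry property (RIP), with a noise term that depends on $\|\eta\|_\infty$. Their Appendix K.4 compares pairs $(g,f)$ on randomly subsampled Hadamard measurements with Cauchy noise.

In that setting $\|\eta\|_\infty$ is of order $m$, so it is natural to ask how far the guarantee can be improved. With Gaussian noise of unit variance, $k\,\mathrm{polylog}(n)$ rows suffice for polynomial-time restoration with error $O(\sqrt{k\log n/m})$. Can a well-chosen pair $(g,f)$ reach this rate under Cauchy noise? Can another efficient method?

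Our contributions are as follows.

- For every fixed smooth admissible fidelity, we construct a signal on which program (1) fails for all monotone separable regularizers and all tolerances that keep the signal feasible (Theorem 1).
- We prove a lower bound for statistical query algorithms when $n$ is at least a suitable power of $k$ (Theorem 2). This is our main result. The noise is independent with a known law, and no sample is corrupted by an adversary.
- We match that lower bound in polynomial time, up to logarithmic factors. With more computation, the same method attains the Gaussian rate for $Ck\log^4n\le m\le n$ (Theorem 3).

**Table 1:** Worst-case $\ell_2$ error under Cauchy noise, for $m=k^\theta$ with $1<\theta<2$ and $k^8\le n\le k^{O(1)}$. Logarithmic factors are omitted. The first three rows assume a smooth admissible $f$, a monotone $g$, and $\epsilon\ge f(\eta)$.

| Method | Error | Reference |
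|---|---|---|
| Program (1), bounded fidelity | unbounded | Corollary 1 |
| Program (1), Cauchy fidelity | $\ge k^{-1/2}e^{ck^2/m}$ | Corollary 1 |
| Program (1), any fixed fidelity | $\ge k^{5/6}/m^{2/3}$ | Corollary 1 |
| Polynomially many statistical queries | $\ge k^{3/2}/m$ | Theorem 2 |
| Clipping, polynomial time | $\le k^{3/2}/m$ | Theorem 3 |
| Clipping, unrestricted time | $\le\sqrt{k/m}$ | Theorem 3 |

## 2 PRELIMINARIES

Let $n=2^d$. We index the entries $x[\xi]$ of a vector by $\xi\in\mathbb F_2^d$. For $a\in\mathbb F_2^d$, write

$$\chi_\xi(a)=(-1)^{\xi\cdot a},\qquad x(a)=\sum_\xi x[\xi]\chi_\xi(a).$$

Then $|x(a)|\le\|x\|_1$, and $\mathbb E\,x(a)^2=\|x\|_2^2$ for uniform $a$. The data are $m$ independent samples

$$(a_i,y_i),\qquad y_i=x(a_i)+\eta_i,\tag{2}$$

where $a_i$ is uniform and independent of $\eta_i$. Thus $A[i,\xi]=\chi_\xi(a_i)$. We write $P_x$ for the law of one sample.

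**Definition 1 (Tail index).** The noise has tail index $\nu\in(0,2)$ if it has an even density $p$ bounded above and below by positive multiples of $(1+|t|)^{-1-\nu}$.

Examples are the symmetric $\nu$-stable laws and Student's laws with $\nu$ degrees of freedom. Cauchy noise has $\nu=1$.

**Definition 2 (Fidelities and regularizers).** Following Pinilla & Thiyagalingam (2024), $f(e)=\sum_i s(|e[i]|)$ is *admissible* if $s(0)=0$, and on $(0,\infty)$ we have $s'>0$ and $s(w)/w^2$ is non-increasing. We extend $s$ evenly and call $f$ *smooth* if $s'$ is Lipschitz on $\mathbb R$. A *monotone regularizer* is $g(z)=\sum_\xi s_g(|z[\xi]|)$, where $s_g$ is non-decreasing and vanishes exactly at $0$.

The Cauchy fidelity $s(w)=\log(1+w^2/\delta^2)$ is smooth and admissible. So are the Geman–McClure, Welsch, Huber and quadratic fidelities. Monotone regularizers include $\ell_0$, $\ell_1$, the $\ell_p$ penalties, the minimax concave penalty and $\log(1+w^p)$.

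**Definition 3 (Statistical queries; Kearns, 1998; Feldman et al., 2017).** A query is a function $\phi(a,y)$ with values in $[0,1]$. With $\mu=\mathbb E_{P_x}\phi$, a $\mathrm{VSTAT}(m)$ oracle may return any number within

$$\max\{1/m,\ \sqrt{\mu(1-\mu)/m}\}$$

of $\mu$. A statistical query algorithm accesses $P_x$ only through such queries. It may be adaptive and randomized.

The constants $c,C>0$ may change between occurrences. They depend only on the noise law and, in statements about program (1), on $s$.

## 3 RELATED WORK

**Restoration in impulsive noise.** Carrillo et al. (2010) and Carrillo & Barner (2013) analyse the Cauchy fidelity under the RIP. Statistical results that give the Gaussian rate need more than the RIP. The growth condition of Belloni & Chernozhukov (2011) is guaranteed for bounded, well-conditioned designs when $m\gtrsim k^2\log n$. The analysis of d'Orsi et al. (2021) requires the design to map nearly sparse vectors to well-spread vectors, which Hadamard rows do not do.

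Nguyen & Tran (2013) and Li (2013) tolerate a constant fraction of corrupted measurements with $k\,\mathrm{polylog}(n)$ rows of a bounded orthonormal system, assuming the signal has random signs. Chen & De (2020) treat Fourier-sparse signals under random outliers, using chosen sample points whose number is polynomial in $k$. We consider arbitrary signals, random rows, and the range between $k$ and $k^2$.

**Computational lower bounds.** Gaps between $k$ and $k^2$ samples are known for sparse estimation under adversarial contamination (Diakonikolas et al., 2017; Brennan & Bresler, 2020). For Gaussian covariates and independent contamination of the responses, Diakonikolas et al. (2025) prove a statistical query lower bound in terms of the fraction of clean responses. We know of no earlier gap in the sparsity that is caused by a fixed, known noise law on a bounded orthonormal design.

**Borrowed techniques.** Subgroup indicators are the classical extremal signals for uncertainty principles (Donoho & Stark, 1989). Błasiok et al. (2019) use them for lower bounds on subsampled Hadamard matrices. Our passage from correlation moments to query and low-degree bounds follows Brennan et al. (2021).

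The algorithm combines iterative hard thresholding (Blumensath & Davies, 2009), tuned clipping as in Sun et al. (2020), and selection by pairwise tests (Birgé, 2006). It also uses Maurey's empirical method at several scales, as in proofs of the RIP (Rudelson & Vershynin, 2008; Haviv & Regev, 2016).

## 4 LIMITS AND GUARANTEES FOR SIGNAL RESTORATION

### 4.1 GLOBAL MINIMIZERS OF PROGRAM (1)

A $k$-sparse signal can be visible in only a fraction $1/k$ of the rows. A robust fidelity charges little for treating those rows as outliers. Program (1) can then discard the signal and pay that charge by fitting noise with fewer coefficients.

**Theorem 1.** *Let the noise be standard Cauchy, and let $f$ be smooth and admissible. Let $k$ be a power of two with $C\le k\le n/2$, and let $m\ge Ck\log k$. Suppose that*

$$H\ge\max\{\log m,\ k/\sqrt m\},\qquad \min\{s(H),\,H^{3/2}\}\le ck^2/m.\tag{3}$$

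*Then there is a $k$-sparse $x$ with $\|x\|_2=H/\sqrt k$ for which the following holds with probability at least $1/3$. For every monotone regularizer $g$ and every $\epsilon\ge f(\eta)$, every global minimizer $\hat x$ of program (1) satisfies*

$$\|\hat x-x\|_2\ge0.4\,\|x\|_2 .$$

**Corollary 1.** *In the setting of Theorem 1, suppose that $m\le k^2/\log^2k$. Then $H$ can be chosen so that the error is at least $ck^{5/6}m^{-2/3}$. For the Cauchy fidelity, the error can be made at least $k^{-1/2}\exp(ck^2/m)$. For bounded $s$, it can be made arbitrarily large.*

The proofs are in Appendix A. Both $g$ and $\epsilon$ may depend on the data and on $x$. Once $m\ge Ck\log^4n$, the matrix $A/\sqrt m$ has the RIP with high probability, so the failure is not due to poor conditioning.

### 4.2 STATISTICAL QUERY LOWER BOUND

The next result does not assume that the estimator comes from an optimization program.

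**Theorem 2.** *Let the noise have tail index $\nu$. Suppose that $k\ge C$, $n\ge k^{4+4/\nu}$, $\Lambda\ge2$, and $k\le m\le ck^2/(\Lambda\log^2k)$. Then there is a distribution $\Pi$ on $k$-sparse vectors with a common Euclidean norm*

$$\rho\ \ge\ \frac{c}{\sqrt k}\left(\frac{k^2}{\Lambda m\log^2k}\right)^{1/\nu}\tag{4}$$

*that has the following two properties.*

*(a) For every algorithm making at most $n^{(\log_2\Lambda)/6}$ queries, there are $x\in\operatorname{supp}\Pi$ and a $\mathrm{VSTAT}(m)$ oracle for $P_x$ such that the output satisfies $\|\hat x-x\|_2\ge\rho/\sqrt2$ with probability at least $0.9$.*

*(b) Let $F$ be a sum of functions in $L_2(P_0^m)$, each depending on at most $\frac12\log_2n-1$ of the $m$ samples. Then*

$$\big|\mathbb E_{x\sim\Pi}\mathbb E_{P_x^m}F-\mathbb E_{P_0^m}F\big|\le\sqrt{(2/\Lambda)\operatorname{Var}_{P_0^m}F}.$$

The proof is in Appendix B. A constant $\Lambda$ covers any fixed polynomial number of queries. Taking $\Lambda$ to be a small power of $k$ covers $n^{\Omega(\log k)}$ queries. Part (b) concerns the samples themselves: low-degree statistics do not separate these signals from zero.

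### 4.3 RESTORATION BY ADAPTIVE CLIPPING

Our algorithm repeatedly clips the residuals, applies the transposed measurement matrix, and keeps the $k$ largest entries. A parameter $\ell$ sets how much work is spent finding the rows that need a high clipping level.

**Theorem 3.** *Let the noise have a known law of tail index $\nu$. Let $Ck\log^4n\le m\le n$ and $1\le\ell\le k$. There is an algorithm that, given $k$, satisfies for each $k$-sparse $x$, with probability at least $1-1/n$,*

$$\|\hat x-x\|_2\le C\sqrt{\frac{k\log n}{m}}\left(1+\frac{k^2\log n}{\ell m}\right)^{\frac1\nu-\frac12}.\tag{5}$$

*It solves one basis pursuit problem and then uses $n^{O(\ell\log n)}$ arithmetic operations. For $\ell=1$, it uses only $n^{O(1)}$ operations.*

The proof is in Appendix C. For $\ell=1$, equation (5) matches equation (4) with constant $\Lambda$, up to logarithmic factors. For $\ell=\lceil k^2\log n/m\rceil$, it gives the Gaussian rate.

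Suppose $n\ge k^{4+4/\nu}$ is polynomial in $k$, and ignore logarithmic factors. Vanishing error is then possible from $k$ measurements. The threshold for polynomially many statistical queries is $k^{2-\nu/2}$, which equals $k^{3/2}$ for Cauchy noise.

## 5 LIMITATIONS AND CONCLUSION

Theorem 2 is unconditional within its two computational models. It is evidence of hardness for general polynomial-time algorithms, but it does not prove such hardness. Its assumption on $n$ also excludes image experiments with $m$ proportional to $n$. Theorem 1 allows that regime, but requires the true signal to be feasible, and we do not claim that its exponents are optimal. All the lower bounds concern worst-case signals, and rows are sampled with replacement.

Within this scope, heavy tails do not prevent restoration at the Gaussian rate. Reaching that rate with substantially fewer than $k^2$ measurements requires going beyond both smooth admissible programs and polynomially many statistical queries.

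## A PROOF OF THEOREM 1

We construct a feasible point with $k/4$ small entries and compare every minimizer with it.

Let $U\subset\mathbb F_2^d$ be a subspace with $k$ elements, and put $V=U^\perp$. Set $x[\xi]=H/k$ on $U$ and $x[\xi]=0$ elsewhere. Then

$$x(a)=H\,\mathbf 1_V(a),\qquad \mathbb P(a\in V)=1/k,\qquad\|x\|_2=H/\sqrt k .$$

Let $L$ be the Lipschitz constant of $s'$, and put $\sigma=\max\{1,s(H)/H^{3/2}\}$. The second condition in equation (3) becomes

$$(m/k)\,s(H)\le c_*k\sigma,\tag{6}$$

where the constant $c_*\le1$ will be chosen last.

**Lemma 1 (Cost of discarding the signal).** *With probability at least $0.98$, we have $f(y)-f(\eta)\le C(m/k)s(H)$.*

*Proof.* If $|t|\le H$, admissibility gives $s(t+H)\le4s(H)$. If $|t|>H$, it gives

$$s(t+H)-s(t)\le s(t)\big((1+H/|t|)^2-1\big)\le\frac{3Hs(t)}{|t|}\le\frac{3|t|s(H)}H .$$

Hence

$$f(y)-f(\eta)\le s(H)\sum_{i:\,a_i\in V}(4+3|\eta_i|/H).$$

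With probability at least $1-1/m$, all $|\eta_i|$ are at most $m^2$. Moreover, $\mathbb E|\eta_i|\mathbf 1\{|\eta_i|\le m^2\}\le C\log m\le CH$. Markov's inequality, applied to the truncated sum, proves the claim. ∎

**Lemma 2 (Size of the gradient).** *Let $\psi[i]=s'(y_i)$. With probability at least $0.98$, we have $\|\psi\|_2\ge c\sigma\sqrt m$.*

*Proof.* We use only rows with $a_i\notin V$, on which $y_i=\eta_i$. There are two cases.

- Suppose $\sigma=1$. There is a fixed interval on which $s'\ge c$. Each row satisfies $a_i\notin V$ and has $\eta_i$ in this interval with probability at least $c$. The Chernoff bound proves the claim.

- Suppose $\sigma>1$. Then equation (3) gives $H\le k$. Since $s(w)\le Lw^2/2$, the ratio $s(w)/w^{3/2}$ attains its maximum on $(0,H]$ at some $u$. We have $s(u)\ge\sigma u^{3/2}$, and therefore $u\ge4/L^2$.

  By maximality, $\int_{u/2}^us'\ge(1-2^{-3/2})s(u)$. Admissibility gives $s'(w)\le2s(w)/w\le4s(u)/u$ on $[u/2,u]$. It follows that $s'\ge s(u)/(2u)$ on a subset of this interval of length at least $u/11$.

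  Each row therefore has $\psi[i]^2\ge\sigma^2u/4$ with probability at least $c/u$. Since $m/u\ge m/k\ge C\log k$, the Chernoff bound gives at least $cm/u$ such rows with the required probability. ∎

*Proof of Theorem 1.* Fix a set $S$ of $k/4$ indices outside $U$, and put

$$Z=\sum_{\xi\in S}|(A^T\psi)[\xi]| .$$

Condition on the noise and on the cosets $a_i+V$. These determine $\psi$. For each $\xi\in S$, the values $\chi_\xi(a_i)$ remain independent fair signs.

For a sum of fair signs, the sharp Khintchine inequality (Szarek, 1976) bounds the first absolute moment below by $1/\sqrt2$ times the standard deviation. Conditionally, then,

$$\mathbb EZ\ge|S|\,\|\psi\|_2/\sqrt2,\qquad \mathbb EZ^2\le|S|^2\|\psi\|_2^2 .$$

The Paley–Zygmund inequality gives $Z\ge|S|\|\psi\|_2/(10\sqrt2)$ with probability at least $0.4$.

The rows of $A_S$ are independent and isotropic, with squared norm $k/4$. The matrix Chernoff inequality (Tropp, 2012) gives

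$$\mathbb P(\|A_S\|^2>2m)\le(k/4)(e/4)^{4m/k}\le0.02 .$$

Thus, with probability at least $1/3$, the conclusion of Lemma 1 holds, $\|A_S\|^2\le2m$, and $Z\ge c_1k\sigma\sqrt m$.

On this event, let $t=c_2/\sqrt m$ with $c_2=\min\{1/2,\,2c_1/L\}$. Define $z[\xi]=t\operatorname{sign}((A^T\psi)[\xi])$ on $S$ and $z[\xi]=0$ elsewhere. By smoothness,

$$f(y-Az)\le f(y)-tZ+Lmt^2k/4\le f(y)-\tfrac12c_1c_2k\sigma .$$

For small enough $c_*$, Lemma 1 and equation (6) give $f(y-Az)\le f(\eta)\le\epsilon$. So $z$ is feasible.

Since $t\le H/(2k)$, every global minimizer satisfies

$$g(\hat x)\le g(z)\le(k/4)\,s_g\big(H/(2k)\big).$$

At most $k/4$ entries of $\hat x$ can therefore have magnitude $H/(2k)$ or more. Consequently, $\|\hat x-x\|_2^2\ge(3k/4)(H/(2k))^2=\frac3{16}\|x\|_2^2$. ∎

### A.1 PROOF OF COROLLARY 1

For a general fidelity, take $H=(c_*k^2/m)^{2/3}$. For the Cauchy fidelity, take $H=\exp(c_*k^2/(4m))$. For bounded $s$, take any sufficiently large $H$. Since $k^2/m\ge\log^2k$, each choice satisfies equation (3) when $k\ge C$. The stated bounds follow from Theorem 1. ∎

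## B PROOF OF THEOREM 2

The signal of Appendix A places all its non-zero measurements at one height, where a histogram can reveal them. We now spread these measurements over $H$ different heights. This multiplies the sparsity by only $\log_2H$.

### B.1 CONSTRUCTION

Let $K=2^u$ and $H=2^b$, where $u,b\ge1$ are integers, and put $r=u+b$. Choose a uniformly random linearly independent tuple $(\xi_1,\dots,\xi_u,\zeta_1,\dots,\zeta_b)$ in $\mathbb F_2^d$, with span $U$. Let $\Pi$ be the law of the vector defined by

$$x(a)=\prod_{i=1}^u\frac{1+\chi_{\xi_i}(a)}2\ \cdot\ \sum_{i=1}^b2^{i-1}\chi_{\zeta_i}(a).\tag{7}$$

Its support consists of $Kb$ elements of $U\setminus\{0\}$, and

$$\rho^2:=\|x\|_2^2=\frac{H^2-1}{3K}\ge\frac{H^2}{4K}.\tag{8}$$

The non-zero values of $x(a)$ are the $H$ odd integers in $(-H,H)$. Each such value determines all $r$ linear forms $\xi_i\cdot a$ and $\zeta_i\cdot a$.

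Define the centred likelihood ratios and their correlations by

$$D_x(a,y)=\frac{p(y-x(a))}{p(y)}-1,\qquad\omega(x,x')=\mathbb E_{P_0}[D_xD_{x'}].$$

Each $D_x$ is bounded, by Definition 1, and has mean zero under $P_0$.

**Lemma 3 (Moments of the correlation).** *Suppose that $(KH)^2\le\sqrt n$. There is a constant $C_0\ge1$ such that, with $\gamma=C_0H^\nu/K^2$, independent $x,x'\sim\Pi$ satisfy*

$$\mathbb E|\omega(x,x')|^q\le2\gamma^q\qquad\text{for }1\le q\le d/2-1 .$$

*Their supports intersect with probability at most $n^{-1/2}$.*

*Proof.* We have $\omega(x,x')=\mathbb E_a\Gamma(x(a),x'(a))$, where

$$\Gamma(t,t')=\int\frac{p(y-t)\,p(y-t')}{p(y)}\,dy-1 .$$

This kernel vanishes when $t=0$ or $t'=0$.

Let $|t|,|t'|\le H$. On $|y|>2H$ we have $p(y-t)/p(y)\le C$, so this region contributes at most $C$ to the integral. On $|y|\le2H$ we have $1/p(y)\le CH^{1+\nu}$. For every $y$, one of $|y-t|$ and $|y-t'|$ is at least $|t-t'|/2$, and so

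$$\int p(y-t)p(y-t')\,dy\le C(1+|t-t'|)^{-1-\nu}.$$

Since $|t-t'|\le2H$, the constant terms can be absorbed, which gives

$$|\Gamma(t,t')|\le CH^{1+\nu}(1+|t-t'|)^{-1-\nu}.\tag{9}$$

Let $j=\dim(U\cap U')$. For non-zero $t,t'$, the event $\{x(a)=t,\ x'(a)=t'\}$ prescribes linear forms of total rank $2r-j$. Its probability is therefore at most $2^j/(KH)^2$. The sum of the right side of equation (9) over all pairs of odd integers in $(-H,H)$ is at most $CH^{2+\nu}$. Hence

$$|\omega(x,x')|\le2^j\gamma .\tag{10}$$

The space $U$ has at most $2^{ri}$ subspaces of dimension $i$. Each lies in $U'$ with probability

$$\prod_{l=0}^{i-1}\frac{2^r-2^l}{n-2^l}\le(2^r/n)^i .$$

Thus $\mathbb P(j\ge i)\le(4^r/n)^i\le n^{-i/2}$. For $q\le d/2-1$, this gives

$$\mathbb E\,2^{jq}\le\sum_{i\ge0}(2^qn^{-1/2})^i\le2 .$$

Equation (10) now proves the moment bound. The supports can intersect only if $j\ge1$, which proves the last claim. ∎

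### B.2 CHOICE OF PARAMETERS

Let $K$ be the largest power of two not exceeding $\nu k/\log_2k$. Let $H$ be the largest power of two for which

$$2m\gamma\le1/\Lambda .\tag{11}$$

The upper bound on $m$ in Theorem 2 ensures that $H\ge2$. Also $K\le k$ and $H^\nu\le K^2/m\le k$.

It follows that $Kb\le k$, so the signals are $k$-sparse. It also follows that $(KH)^2\le k^{2+2/\nu}\le\sqrt n$, so Lemma 3 applies. Equation (8) and the maximality of $K$ and $H$ give equation (4).

### B.3 FIRST PART OF THEOREM 2

*Proof.* Fix a query $\phi$. Put $\mu_x=\mathbb E_{P_x}\phi$, $v=\mu_0(1-\mu_0)$, and

$$\Delta_x=\mu_x-\mu_0=\langle\phi-\mu_0,D_x\rangle_{L_2(P_0)} .$$

Let $q$ be the largest even integer not exceeding $d/2-1$. For large $d$, we have $q/2\ge d/5$. Since $\operatorname{Var}_{P_0}\phi\le v$, Cauchy–Schwarz in $L_2(P_0^q)$ and Lemma 3 give

$$\mathbb E_x\Delta_x^q=\big\langle(\phi-\mu_0)^{\otimes q},\mathbb E_xD_x^{\otimes q}\big\rangle\le v^{q/2}\big(\mathbb E\,\omega(x,x')^q\big)^{1/2}\le\sqrt2\,(v\gamma)^{q/2}.$$

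Markov's inequality and equation (11) imply

$$\mathbb P_{x\sim\Pi}\big(\Delta_x^2>v/(2m)\big)\le\sqrt2\,\Lambda^{-d/5}.\tag{12}$$

This also holds when $v=0$, because then $\Delta_x=0$.

Outside the event in equation (12), $\mu_0$ is a valid answer for $P_x$. Indeed, $v\le\mu_x(1-\mu_x)+|\Delta_x|$, so

$$\Delta_x^2\le\max\{\mu_x(1-\mu_x),\,|\Delta_x|\}/m .$$

Let the oracle return $\mu_0$ whenever this is valid, and $\mu_x$ otherwise.

Fix the random seed of the algorithm. Answering every query by its mean under $P_0$ determines at most $\Lambda^{d/6}$ queries and an output $w$, none of which depends on $x$. By equation (12) and a union bound, the actual run also outputs $w$, except with probability $\sqrt2\,\Lambda^{-d/30}$ over $x$.

Two signals with disjoint supports are at distance $\sqrt2\rho$. They cannot both lie in the open ball of radius $\rho/\sqrt2$ around $w$. By Lemma 3, the square of the $\Pi$-measure of this ball is at most $n^{-1/2}$.

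The error is therefore below $\rho/\sqrt2$ with probability at most $\sqrt2\,\Lambda^{-d/30}+n^{-1/4}\le0.1$. Averaging over the seed and then fixing a suitable $x$ proves part (a). ∎

### B.4 SECOND PART OF THEOREM 2

*Proof.* The density of $\mathbb E_xP_x^m$ with respect to $P_0^m$ is

$$\sum_{I\subset\{1,\dots,m\}}G_I,\qquad G_I=\mathbb E_x\prod_{i\in I}D_x(a_i,y_i).$$

The functions $G_I$ are mutually orthogonal, and $\|G_I\|^2=\mathbb E\,\omega(x,x')^{|I|}$. If $|I|>d/2-1$, every summand of $F$ omits some sample in $I$, so $G_I$ is orthogonal to $F$. The remaining non-constant terms have total squared norm at most

$$2\sum_{q\ge1}\binom mq\gamma^q\le2(e^{m\gamma}-1)\le2/\Lambda .$$

Applying Cauchy–Schwarz to their inner product with $F-\mathbb E_{P_0^m}F$ proves part (b). ∎

## C PROOF OF THEOREM 3

A clipping level should exceed the residual signal, to avoid bias. It should also be small on average, to control the noise. Lemma 4 locates the rows on which the residual signal is large, and Lemma 5 uses this information to reduce the error.

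Fix a constant $B\ge1$ with $\mathbb P(|\eta_i|>B)\le0.01$. Let $\operatorname{clip}_T$ denote projection onto $[-T,T]$. Definition 1 gives

$$\mathbb E\min\{\eta_i^2,T^2\}\le CT^{2-\nu}\qquad(T\ge1).\tag{13}$$

**Lemma 4 (Coarse estimate).** *Let $\|h\|_1\le W$ and $B\le\tau\le W$. From $M\le n$ independent samples $(a_i,e_i)$ of $P_h$, one can compute a vector $v_\tau$ in $n^{O((W/\tau)^2\log n)}$ operations with the following property. With probability at least $1-n^{-3}$, the set $E_\tau=\{a:|v_\tau(a)-h(a)|>5\tau\}$ satisfies*

$$\tau^2\,\mathbb P_a(E_\tau)\le CW^2\log^2n/M .$$

*Proof.* Let $N=\lceil4(W/\tau)^2\log n\rceil$. Let $\mathcal V$ consist of all averages of $N$ vectors, each of which is zero or $\pm W$ times a coordinate vector. Then $\log|\mathcal V|\le C(W/\tau)^2\log^2n$.

The vector $h$ is the mean of a distribution on these $2n+1$ vectors. Take $N$ independent draws from it. Hoeffding's inequality and a union bound over $a$ show that some $v^*\in\mathcal V$ satisfies $\max_a|v^*(a)-h(a)|\le\tau$.

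For $v,v'\in\mathcal V$, define

$$\Phi_{v,v'}(a,e)=\mathbf 1\{|v(a)-v'(a)|>4\tau\}\,\big(2\cdot\mathbf 1\{|e-v(a)|>2\tau\}-1\big),$$

and let $\bar\Phi_{v,v'}$ be its sample mean. Choose $v_\tau$ to minimize $\max_{v'}\bar\Phi_{v,v'}$ over $v\in\mathcal V$.

Put $\pi(v)=\mathbb P_a(|v(a)-v^*(a)|>4\tau)$. On this event, if the noise has magnitude at most $\tau$, then $|e-v^*(a)|\le2\tau<|e-v(a)|$. Therefore

$$\mathbb E\Phi_{v^*,v}\le-\pi(v)/2,\qquad\mathbb E\Phi_{v,v^*}\ge\pi(v)/2 .$$

Both variables are bounded by $1$ and have second moment $\pi(v)$. Set $\beta=C\log(n|\mathcal V|)/M$. By Bernstein's inequality, with probability at least $1-n^{-3}$, both sample means are within $\pi(v)/4+\beta$ of their expectations for every $v$. On this event,

$$\pi(v_\tau)/4-\beta\le\bar\Phi_{v_\tau,v^*}\le\max_{v'}\bar\Phi_{v^*,v'}\le\beta .$$

Hence $\mathbb P_a(E_\tau)\le\pi(v_\tau)\le8\beta$. ∎

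For the next lemma, write

$$\mathcal E(M)=\Big(\frac{k\log n}M\Big)^{1/2}+\Big(\frac{k\log n}M\Big)^{1/\nu}\Big(\frac k\ell\Big)^{1/\nu-1/2}.$$

**Lemma 5 (One iteration).** *Let $z$ be a fixed $k$-sparse vector with $\|x-z\|_2\le R$, and let $Ck\log^3n\le M\le n$. From $z$, $R$ and $2M$ fresh samples, one can compute a $k$-sparse $z'$ such that, with probability at least $1-n^{-2}$,*

$$\|z'-x\|_2\le R/2+C_1\mathcal E(M).$$

*Proof.* Put $h=x-z$ and $W=\sqrt{2k}\,R$, so that $\|h\|_1\le W$. With $e_i=y_i-z(a_i)$, the pairs $(a_i,e_i)$ are samples of $P_h$.

*Step 1: the clipping level.* Define

$$\tau_0=\max\{B,W/\sqrt\ell\},\qquad\mathcal T=\{2^j\tau_0:\ j\ge0,\ 15\cdot2^j\tau_0<W\}.$$

The set $\mathcal T$ has at most $\log_2n$ elements, and it is empty when $\ell=1$. Apply Lemma 4 to the first $M$ samples for each $\tau\in\mathcal T$. When all these applications succeed,

$$\sum_{\tau\in\mathcal T}\tau^2\,\mathbb P_a(E_\tau)\le CkR^2\log^3n/M\le10^{-6}R^2.\tag{14}$$

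Condition on the first $M$ samples and assume equation (14). Let $T(a)$ be the maximum of $30\tau_0$ and all numbers $60\tau$ with $\tau\in\mathcal T$ and $|v_\tau(a)|>10\tau$. Then $30B\le T(a)\le30(B+W)$.

Suppose that $|h(a)|>T(a)/2$. Since $15\tau_0<|h(a)|\le W$, some $\tau\in\mathcal T$ satisfies $15\tau<|h(a)|\le30\tau$. We must have $a\in E_\tau$, since otherwise $T(a)\ge60\tau\ge2|h(a)|$. By equation (14),

$$\mathbb E_a\,h(a)^2\,\mathbf 1\{|h(a)|>T(a)/2\}\le(0.03R)^2.\tag{15}$$

Conversely, if $|v_\tau(a)|>10\tau$, then either $a\in E_\tau$ or $|h(a)|>5\tau$. Since $T\ge1$, this gives

$$T(a)^{2-\nu}\le(30\tau_0)^{2-\nu}+144\,h(a)^2+3600\sum_{\tau\in\mathcal T}\tau^2\mathbf 1_{E_\tau}(a).$$

Taking expectations,

$$\mathbb E_aT(a)^{2-\nu}\le C(\tau_0^{2-\nu}+R^2).\tag{16}$$

*Step 2: bias and variance.* From the other $M$ samples, compute

$$\hat h[\xi]=\frac1M\sum_i\chi_\xi(a_i)\operatorname{clip}_{T(a_i)}(e_i).$$

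Its mean $\bar h$ satisfies $\bar h(a)=\mathbb E_\eta\operatorname{clip}_{T(a)}(h(a)+\eta)$, where $\eta$ now denotes one noise variable.

The map $t\mapsto\mathbb E\operatorname{clip}_T(t+\eta)$ vanishes at zero by symmetry. Its derivative is $\mathbb P(|t+\eta|\le T)$. This lies in $[0,1]$, and it is at least $0.99$ when $|t|\le T/2$. Parseval's identity and equation (15) therefore give

$$\|\bar h-h\|_2\le0.04R .\tag{17}$$

By equations (13) and (16), each summand of $\hat h[\xi]$ has second moment at most $C(R^2+\tau_0^{2-\nu})$. Bernstein's inequality and a union bound give, with probability at least $1-n^{-3}$,

$$\|\hat h-\bar h\|_\infty\le C\sqrt{\frac{(R^2+\tau_0^{2-\nu})\log n}M}+\frac{C(B+W)\log n}M .\tag{18}$$

*Step 3: thresholding.* Let $z'$ keep the $k$ largest entries, in magnitude, of $w=z+\hat h$. Put $S=\operatorname{supp}x\cup\operatorname{supp}z'$. The vector $z'$ is at least as close to $w_S$ as $x$ is, so

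$$\|z'-x\|_2\le2\|(\hat h-h)_S\|_2 .$$

Set $\delta=k\log n/M$. Equations (17) and (18) imply

$$\|z'-x\|_2\le0.08R+C\sqrt\delta\,\Big(R+1+\big(R\sqrt{k/\ell}\big)^{1-\nu/2}\Big).$$

The lower bound on $M$ makes $C\sqrt\delta\le0.1$. By Young's inequality, the last term contributes at most $0.1R+C\delta^{1/\nu}(k/\ell)^{1/\nu-1/2}$. This proves the stated bound. The total failure probability is at most $(1+\log_2n)n^{-3}\le n^{-2}$. ∎

*Proof of Theorem 3.* We initialize with the following result (Foucart & Rauhut, 2013, Theorems 6.12 and 12.31). For $m'\ge Ck\log^4n$ random rows, with probability at least $1-n^{-\log^3n}$, the following holds for all $k$-sparse $x$ and all $\lambda>0$. If $\|\eta\|_2\le\lambda\sqrt{m'}$, then minimizing $\|z\|_1$ subject to $\|Az-y\|_2\le\lambda\sqrt{m'}$ gives error at most $C\lambda$.

Apply this to $\lfloor m/2\rfloor$ samples with $\lambda=n^{3/\nu}$. Since $m\le n$, all their noise values have magnitude at most $\lambda$, except with probability $Cn^{-2}$. Keeping the $k$ largest entries at most doubles the error. We obtain a $k$-sparse estimate with error at most $R^*=Cn^{3/\nu}$.

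Let $J=\lceil\log_2(nR^*)\rceil\le C\log n$ and $R_J=R^*$. For $j=J,\dots,1$, apply Lemma 5 to fresh samples with radius $R_j$, where

$$M_j=\Big\lfloor\frac m{12}\Big(\frac1J+\frac1{j^2}\Big)\Big\rfloor,\qquad R_{j-1}=R_j/2+C_1\mathcal E(M_j).$$

We have $M_j\ge Ck\log^3n$ and $2\sum_jM_j\le m/2$, so there are enough samples. All steps succeed with probability at least $1-1/n$.

Since $\mathcal E(M_j)\le Cj^{2/\nu}\mathcal E(m)$, the final error is at most

$$R_0\le\frac1n+C\,\mathcal E(m)\sum_{j\ge1}2^{-j}j^{2/\nu}\le C\,\mathcal E(m).$$

This is equation (5).

Every call to Lemma 4 has $(W/\tau)^2\le\ell$, and no such call occurs when $\ell=1$. All other parts of the iteration take polynomial time. ∎

### C.1 REMARKS ON A STATISTICAL QUERY IMPLEMENTATION

The lower bound is also attained, up to logarithmic factors, within the query model. Assume $\|x\|_2\le n$, which holds for the signals in equation (7). Run the iteration with $\ell=1$, starting from $z=0$ and $R=n$. In each iteration, $T$ is then constant in $a$ and at most $n^C$.

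To estimate the mean of $Y=\chi_\xi(a)\operatorname{clip}_T(y-z(a))$, split $Y$ by sign and into the ranges $|Y|\le1$ and $2^{i-1}<|Y|\le2^i$ for $i\ge1$. Query each piece after rescaling it to $[0,1]$.

For $i\ge1$, the rescaled piece has mean at most $4^{1-i}\mathbb EY^2$. It therefore contributes error at most $2^i/m+2\sqrt{\mathbb EY^2/m}$. Each piece with $|Y|\le1$ contributes at most $m^{-1/2}$. Summing these errors gives equation (18) with $M=m/\log n$.

Hence, for $Ck\log^4n\le m\le n$, a total of $O(n\log^2n)$ queries to $\mathrm{VSTAT}(m)$ achieves equation (5) with $\ell=1$ and with $m$ replaced by $m/\log n$.

## REFERENCES

A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, 2011.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 2006.

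J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.

T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 2009.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

R. Carrillo and K. Barner. Lorentzian iterative hard thresholding: robust compressed sensing with prior information. arXiv:1307.4700, 2013.

R. Carrillo, K. Barner, and T. Aysal. Robust sampling and reconstruction methods for sparse signals in the presence of impulsive noise. *IEEE Journal of Selected Topics in Signal Processing*, 2010.

X. Chen and A. De. Reconstruction under outliers for Fourier-sparse functions. *SODA*, 2020.

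I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. *NeurIPS*, 2025.

D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 1989.

T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*, 2021.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

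M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constructive Approximation*, 2013.

N. Nguyen and T. Tran. Exact recoverability from dense corrupted observations via $\ell_1$-minimization. *IEEE Transactions on Information Theory*, 2013.

S. Pinilla and J. Thiyagalingam. Global optimality for non-linear constrained restoration problems via invexity. *ICLR*, 2024.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

Q. Sun, W.-X. Zhou, and J. Fan. Adaptive Huber regression. *Journal of the American Statistical Association*, 2020.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
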